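\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{alphlem}{Lemma}
\renewcommand{\thealphlem}{\Alph{alphlem}}
\newcommand{\eps}{\varepsilon}

\title{Non-adaptive Group Testing on Every Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alon et al.\ (2004) proved that finding a hidden matching in the complete graph takes quadratically many non-adaptive tests. Kameli (2018) replaced the complete graph by an arbitrary known graph $G$ and gave an upper bound for finding a defective subgraph. A test is an induced subgraph of $G$, and it is positive when it contains a defective edge. For every graph $G$ on $n$ vertices and all $k$ and $\Delta$, we determine within a factor $O(\log n)$ the number of non-adaptive tests needed to find a defective subgraph with at most $k$ edges and maximum degree at most $\Delta$. For bounded $\Delta$ the answer is $\min\{k^2,s(G)\}$, where $s(G)$ is the fractional number of induced stars needed to cover the edges of $G$. Up to logarithmic factors, the answer is the same if the defective subgraph is known to be a matching with exactly $k$ edges, provided that $G$ has one with $2k$ edges. This also holds for Hamiltonian cycles if $G$ has minimum degree at least $(\frac12+\delta)n$. Finally, we evaluate the answer for random graphs and show that its maximum over $K_4$-free graphs, for bounded $\Delta$, is $n^{4/3+o(1)}$.
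\end{abstract}

\section{Introduction}

\textit{Group testing}, which goes back to Dorfman \cite{Dorfman}, asks for at most $k$ defective items among $N$ items. A test is a set of items, and it reveals whether one of them is defective. An \textit{adaptive} algorithm may choose each test after seeing the earlier results, whereas a \textit{non-adaptive} algorithm fixes all its tests in advance. The number of non-adaptive tests needed is $\min\{k^2,N\}$ within a factor $O(\log N)$, see \cite{DH,DR}.

In \textit{group testing on graphs}, introduced by Aigner \cite{Aigner}, the items are the edges of a known graph $G$, and only induced subgraphs may be tested. For adaptive algorithms this restriction costs almost nothing. Damaschke \cite{Damaschke} showed that $\lceil\log_2|E(G)|\rceil+1$ tests find one defective edge in any graph, and Johann \cite{Johann} showed that $k\log_2(|E(G)|/k)+O(k)$ tests find $k$ of them.

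The non-adaptive problem has been studied mostly for $G=K_n$, where it is called \textit{learning a hidden graph}. Following the work of Grebinski and Kucherov \cite{GK} on Hamiltonian cycles, Alon, Beigel, Kasif, Rudich and Sudakov \cite{ABKRS} proved that a hidden matching requires $0.32\binom n2$ non-adaptive tests. Alon and Asodi \cite{AA} obtained nearly tight bounds for hidden stars and cliques. For an arbitrary hidden graph with $k$ edges and large $n$, the number of tests lies between $\Omega(k^3\log n/\log k)$ and $O(k^3\log n)$, see \cite{AB,DH}. Other models restrict the tests to paths \cite{CKMS}, or restrict the defective sets and allow all tests \cite{GLS}.

Kameli \cite{Kameli} considered the non-adaptive problem for general $G$. The motivation comes from chemistry: the vertices are chemicals, a test mixes some of them, and the non-edges of $G$ are the pairs already known not to react. If the defective subgraph is one of $m$ copies of a graph with $k$ edges and maximum degree $\Delta$, then his theorem gives $O(k\Delta\log m)$ tests, which is $O(k^2\Delta\log n)$. No lower bound is given there, so the question remains how many tests the knowledge of $G$ saves.

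We answer this question for every graph $G$, within a factor $O(\log n)$, when $k$ and $\Delta$ are given as upper bounds. In contrast to the adaptive case, the answer depends strongly on the structure of $G$. There are two simple strategies. One can ignore $G$ and test random vertex sets, as in \cite{Kameli}. One can also cover $G$ by induced stars and use classical group testing inside each star. We prove that for bounded $\Delta$ the better of these two strategies is always nearly optimal. More generally, for any $\Delta$, an algorithm with fewer than $ck^2$ tests can be replaced by one that tests only induced stars, at the cost of a factor $O(\log n)$. The only induced stars of $K_n$ are its edges, so this contains the quadratic bound of \cite{ABKRS}, apart from the constant.

The upper bounds use standard random sampling, and the new part is the lower bound. Alon et al.\ \cite{ABKRS} gave a set $F$ in $K_n$ a weight of order $|F|^{-2}$. They showed that if a family has small total weight, then some matching has an edge inside each member. Our main tool, Theorem~\ref{matching}, is such a statement for arbitrary graphs. The idea of choosing edges one at a time without increasing the total weight is theirs. What has to be found is a weight for which this is possible in every graph and which also controls covers by induced stars.

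\section{Notation}

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and at least one edge, and $1\le\Delta\le k$ are integers. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We identify a subgraph with its edge set. A \textit{$(k,\Delta)$-set} is a set of at most $k$ edges with maximum degree at most $\Delta$.

A \textit{test} is a set $F\subseteq V$, and $E(F)$ is the edge set of $G[F]$. The test \textit{contains} an edge $e$ if $e\in E(F)$, and it \textit{avoids} $Y\subseteq E$ if $E(F)\cap Y=\varnothing$. It \textit{distinguishes} two edge sets if it avoids exactly one of them. Let $t(G;k,\Delta)$ be the least size of a family of tests in which every two distinct $(k,\Delta)$-sets are distinguished by some test. Define $t(G,H)$ in the same way for the copies of a graph $H$ in $G$.

A \textit{star} is a test consisting of a vertex, its \textit{centre}, and a nonempty independent set of its neighbours, its \textit{leaves}. For a single edge we fix either end as the centre.

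A \textit{weighting} $y$ gives each test $F$ a weight $y_F\ge0$, and $|y|$ is the total weight. It \textit{covers} an edge if the tests containing that edge have total weight at least $1$. For $e\notin Y$, a test \textit{isolates $e$ from $Y$} if it contains $e$ and avoids $Y$. A weighting isolates $e$ from $Y$ if the tests that do so have total weight at least $1$. When we speak of isolating $e$ from all sets of some kind, we mean those that do not contain $e$.

\section{Main result}

Let $s(G)$ be the least total weight of a weighting of stars that covers every edge. For example, $s(K_n)=\binom n2$, while $s(G)\le n$ if $G$ is triangle-free. To deal with large $\Delta$ we need two more fractional covering numbers. For $E'\subseteq E$,
\begin{itemize}
\item $\sigma(E')$ is the least total weight of a weighting of stars that isolates each edge of $E'$ from every set of at most $2\Delta$ edges of $G$;
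\item $\rho(E')$ is the least total weight of a weighting of arbitrary tests that isolates each edge of $E'$ from every $(k,\Delta)$-set of $G$.
\end{itemize}
Define
\[
s_\Delta(G)=\min_{E=E_0\cup E_1}\big(|E_0|+\Delta\,\sigma(E_1)\big),\qquad
\Psi(G;k,\Delta)=\min_{E=E_0\cup E_1\cup E_2}\big(|E_0|+\Delta\,\sigma(E_1)+k\,\rho(E_2)\big).
\]
Thus a unit of weight costs $1$ on a single edge, $\Delta$ on a star, and $k$ on any other test.

\begin{thm}\label{main}
For every graph $G$ and all $1\le\Delta\le k$, the number $t=t(G;k,\Delta)$ satisfies
\begin{enumerate}
\item[(i)] $c\min\{k^2,s(G)\}\le t\le C\Delta^2\min\{k^2,s(G)\}\log n$,
\item[(ii)] $c\min\{k^2,s_\Delta(G)\}\le t\le C\min\{k^2+k\Delta^2,\,s_\Delta(G)\}\log n$,
\item[(iii)] $c\,\Psi(G;k,\Delta)\le t\le C\,\Psi(G;k,\Delta)\log n$.
\end{enumerate}
\end{thm}

So $t$ is determined within a factor $O(\log n)$ by (i) for bounded $\Delta$, by (ii) for $\Delta\le\sqrt k$, and by (iii) in all cases. The parameters are related by
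\begin{equation}\label{easy}
s(G)\le s_\Delta(G)\le 8\Delta^2s(G),\qquad \Psi(G;k,\Delta)\le\min\{s_\Delta(G),\,50k(k+\Delta^2)\}.
\end{equation}
The inequalities $s\le s_\Delta$ and $\Psi\le s_\Delta$ are immediate. Next, take a star containing $e$ and keep each leaf with probability $1/(4\Delta)$. The result isolates $e$ from $2\Delta$ given edges with probability at least $1/(8\Delta)$. Hence
\begin{equation}\label{cover}
\sigma(E')\le 8\Delta w\quad\text{whenever stars of total weight $w$ cover $E'$.}
\end{equation}
Finally, choose each vertex of $G$ with probability $p=1/(5\max\{\Delta,\sqrt k\})$. As in \cite{AC}, this test isolates $e$ from a given $(k,\Delta)$-set with probability at least $p^2(1-2\Delta p-kp^2)\ge p^2/2$. So $\rho(E)\le50(k+\Delta^2)$, and (\ref{easy}) follows.

To prove the lower bounds, we must hide an edge by making all the tests that contain it positive. The following weight measures how hard it is to make a test positive. Let $F$ be a test that contains an edge. For a probability distribution $\mu$ on $E(F)$ and a vertex $u\in V$, write $\mu(u)=\sum_{e\ni u}\mu(e)$, so that $\sum_u\mu(u)=2$. Set
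\[
\lambda(F)=\min_\mu\ \max_{I}\ \sum_{u\in I}\mu(u)^2,
\]
where $I$ runs over the independent subsets of $F$. A star has $\lambda(F)=1$, and a clique has $\lambda(F)=4/|F|^2$. We call a minimizing $\mu$ \textit{optimal}. It satisfies $\mu(u)\le\sqrt{\lambda(F)}$ for every $u$.

\begin{thm}\label{matching}
Let $F_1,\dots,F_r$ be tests, not necessarily distinct, each containing an edge. If $\sum_i\lambda(F_i)\le1/81$, then there is a matching $M\subseteq\bigcup_iE(F_i)$ with $|M|\le r$ such that every $F_i$ contains an edge of $M$.
\end{thm}

The proof rests on two properties of $\lambda$.

\begin{lem}\label{basic}
Let $\mu$ be optimal for $F$, and let $X\subseteq V$.
\begin{enumerate}
\item[(a)] If $x=\sum_{u\in X}\mu(u)<1$, then $F\setminus X$ contains an edge and $\lambda(F\setminus X)\le\lambda(F)/(1-x)^2$. In particular, $\lambda(F\setminus X)\le4\lambda(F)$ if $|X|\sqrt{\lambda(F)}\le1/2$.
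\item[(b)] $\displaystyle 9\sum_{u\in X}\mu(u)^2-\sum_{uv\in E(X)}\mu(u)\mu(v)\le81\lambda(F)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) An edge drawn from $\mu$ misses $X$ with probability at least $1-x$. Conditioning on this event multiplies each $\mu(u)$ by at most $1/(1-x)$.

(b) Choose each vertex of $X\cap F$ independently with probability $1/9$. For every edge $uv$ with both ends chosen, discard an end with the smaller value of $\mu$. The square of this value is at most $\mu(u)\mu(v)$. The remaining set is independent, so taking expectations gives
\[
\lambda(F)\ge\frac19\sum_{u\in X}\mu(u)^2-\frac1{81}\sum_{uv\in E(X)}\mu(u)\mu(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{matching}]
We use induction on $r$, the case $r=0$ being trivial. Write $\lambda_i=\lambda(F_i)$ and $\Lambda=\sum_i\lambda_i$, and let $\mu_i$ be optimal for $F_i$.

Let $e=uv$ be an edge of $G$. If $F_j$ does not contain $e$, then at most one of $u,v$ lies in $F_j$, so $\mu_j(u)+\mu_j(v)\le1/9$. By Lemma~\ref{basic}(a) we may define
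\[
\Lambda(e)=\sum_{j:\ e\notin E(F_j)}\lambda(F_j\setminus\{u,v\}).
\]
Since $(1-x)^{-2}\le1+3x$ for $0\le x\le1/9$, the same lemma gives
\begin{equation}\label{step}
\Lambda(e)-\Lambda\le\sum_j\lambda_j\big(3\mu_j(u)+3\mu_j(v)-\mathbf 1[e\in E(F_j)]\big).
\end{equation}
It suffices to find $e\in\bigcup_iE(F_i)$ with $\Lambda(e)\le\Lambda$. Indeed, fewer than $r$ tests appear in $\Lambda(e)$. We apply the induction hypothesis to them and add $e$ to the resulting matching.

For $uv\in E$, put
\[
\nu_i(uv)=\mu_i(uv)+\mu_i(u)\mu_i(v),\qquad w(uv)=\sum_i\lambda_i\nu_i(uv).
\]
Then $\nu_i$ vanishes outside $E(F_i)$, and $\sum_{e\ni u}\nu_i(e)\le3\mu_i(u)$. Let $X_{ij}=F_i\cap F_j$. Multiplying (\ref{step}) by $w(e)$ and summing over $e$, we obtain
\[
\sum_ew(e)\big(\Lambda(e)-\Lambda\big)\le\sum_{i,j}\lambda_i\lambda_j\Big(9\sum_{u\in X_{ij}}\mu_i(u)\mu_j(u)-\nu_i\big(E(X_{ij})\big)\Big).
\]
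We have $\mu_i(u)\mu_j(u)\le\frac12(\mu_i(u)^2+\mu_j(u)^2)$, and both $\lambda_i\lambda_j$ and $X_{ij}$ are symmetric in $i$ and $j$. So the right side does not decrease if we replace $\mu_i(u)\mu_j(u)$ by $\mu_i(u)^2$. By Lemma~\ref{basic}(b), it is then at most
\[
\sum_{i,j}\lambda_i\lambda_j\Big(81\lambda_i-\mu_i\big(E(X_{ij})\big)\Big)\le(81\Lambda-1)\sum_i\lambda_i^2\le0.
\]
Here we kept only the negative terms with $i=j$, for which $\mu_i(E(X_{ii}))=1$. Hence some edge with $w(e)>0$ has $\Lambda(e)\le\Lambda$, as required.
\end{proof}

Theorem~\ref{matching} shows that tests with small $\lambda$ are easily made positive. We show next that a test with large $\lambda$ can be replaced by few stars. For this we need the minimax theorem.

\begin{alphlem}[see \cite{Sion}]\label{minimax}
Let $Q(\mu,\pi)$ be a continuous function on a product of two nonempty compact convex sets in Euclidean spaces. If $Q$ is convex in $\mu$ and concave in $\pi$, then $\min_\mu\max_\pi Q=\max_\pi\min_\mu Q$.
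\end{alphlem}

\begin{lem}\label{stars}
If $F$ contains an edge, then $E(F)$ is covered by stars contained in $F$ of total weight at most $8/\lambda(F)$.
\end{lem}

\begin{proof}
Write $\lambda=\lambda(F)$. For a random independent set $I\subseteq F$, let $\pi_u=\Pr(u\in I)$ and $Q(\mu,\pi)=\sum_u\pi_u\mu(u)^2$. By Lemma~\ref{minimax}, we can choose the distribution of $I$ so that $\min_\mu Q(\mu,\pi)=\lambda$. Let $\mu$ attain this minimum. The derivative of $Q$ at $\mu$ towards the point mass on an edge is nonnegative, which gives
\[
\pi_u\mu(u)+\pi_v\mu(v)\ge\lambda\qquad\text{for all }uv\in E(F).
\]
Therefore $S=\{u:\pi_u\mu(u)\ge\lambda/2\}$ meets every edge of $E(F)$, and
\[
|S|\le\sum_{u\in S}\frac1{\pi_u}\le\frac4{\lambda^2}\sum_{u\in S}\pi_u\mu(u)^2\le\frac4\lambda.
\]
For each $u\in S$, give weight $1$ to the star formed by $u$ and its neighbours in the independent set $F\setminus S$. Also spread weight $1/\pi_u$ according to the distribution of the random star formed by $u$ and its neighbours in $I$. Sets without leaves are dropped. The total weight is at most $8/\lambda$. The stars of the first kind cover the edges with one end in $S$. An edge $uv$ inside $S$ with $\pi_u\le\pi_v$ receives weight $\pi_v/\pi_u\ge1$ from the random star at $u$.
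\end{proof}

The next two lemmas show that little is lost when $k$ and $\Delta$ are divided by a constant, or when a few vertices are deleted.

\begin{lem}\label{thin}
For every weighting $y$ there is a weighting $y'$ with $|y'|\le C|y|$ that has the following property. If $a,b$ are positive integers and $y$ isolates an edge $e$ from every $(a,b)$-set, then $y'$ isolates $e$ from every $(18a,18b)$-set. If $y$ uses only stars, then so does $y'$.
\end{lem}

\begin{proof}
Define $p$ by $1-p=(1-1/52)^{1/52^2}$. For each test $F$, spread the weight $p^{-2}y_F$ according to the distribution of the random subset of $F$ that keeps each vertex independently with probability $p$. Drop the subsets that contain no edge, and call the result $y'$. A subset of a star that contains an edge is again a star.

Let $Y$ be an $(18a,18b)$-set with $e\notin Y$. Divide $Y$ into at most $a$ groups of size at most $18$. For each vertex, also divide the edges of $Y$ at that vertex into at most $b$ groups of size at most $18$. Two edges \textit{conflict} if they share a group. The conflict graph has maximum degree at most $51$, and a subset of $Y$ without conflicts is an $(a,b)$-set.

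Give the edges of $Y$ independent uniform labels in $[0,1]$, and let $Y'$ consist of the edges whose label is smaller than all conflicting labels. Then $Y'$ is an $(a,b)$-set, and it contains each edge of $Y$ with probability at least $1/52$. Any $J\subseteq Y$ has at least $|J|/52^2$ members at pairwise distance at least $3$ in the conflict graph, and these belong to $Y'$ independently. Hence $\Pr(J\cap Y'=\varnothing)\le(1-p)^{|J|}$. As $y$ always isolates $e$ from $Y'$, taking expectations gives
\[
\sum_{F:\ e\in E(F)}y_F(1-p)^{|E(F)\cap Y|}\ge1.
\]
Each edge of $E(F)\cap Y$ has an end outside $e$. So if $F$ contains $e$, its random subset isolates $e$ from $Y$ with probability at least $p^2(1-p)^{|E(F)\cap Y|}$. The lemma follows.
\end{proof}

\begin{lem}\label{apex}
If $Z\subseteq V$, $s_\Delta(G-Z)\le x$ and $\Delta|Z|\le\sqrt x$, then $s_\Delta(G)\le Cx$.
\end{lem}

\begin{proof}
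We may assume $Z\ne\varnothing$. Put $j=\sqrt x/\Delta$, so that $1\le|Z|\le j$. Take a partition $E_0\cup E_1$ of the edges of $G-Z$ and a weighting $y$ of stars of $G-Z$ that attain $s_\Delta(G-Z)$. Thus $|E_0|+\Delta|y|\le x$. They serve these edges equally well in $G$. Putting the edges inside $Z$ into $E_0$ costs at most $|Z|^2\le x$. Since $\sigma$ is subadditive, it remains to serve the edges from each $z\in Z$ to $V\setminus Z$ at cost $O(x/j)$.

For $uv\in E_1$, write $v\to u$ if the following holds for every set $W$ of at most $\Delta$ vertices other than $v$: the stars with centre $u$ that have $v$ as a leaf and no leaf in $W$ have weight at least $1/2$. At least one of $v\to u$ and $u\to v$ holds. Otherwise, let $W_u$ and $W_v$ witness the two failures. Then $y$ would not isolate $uv$ from the at most $2\Delta$ edges of $G-Z$ that join $u$ to $W_u$ or $v$ to $W_v$.

Orient each edge of $E_1$ in one such direction, and orient $E_0$ arbitrarily. Let $A_i$ be the set of vertices of $G-Z$ with at least $j$ outgoing edges in $E_i$, for $i=0,1$. Let $R$ be the set of the other vertices of $G-Z$. Fix $z\in Z$.

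The number of edges from $z$ to $A_0$ is at most $|A_0|\le x/j$, and we pay $1$ for each of them.

For the edges from $z$ to $A_1$, take each star of $y$, replace its centre by $z$, keep the leaves adjacent to $z$, and multiply its weight by $2/j$. Each $v\in A_1$ has at least $j$ vertices $u$ with $v\to u$. So the new weighting isolates an edge $zv$ from every set of at most $\Delta$ edges. By Lemma~\ref{thin}, these edges cost $O(\Delta|y|/j)=O(x/j)$.

Finally, $G[R]$ has all outdegrees less than $2j$. So each of its subgraphs has a vertex of degree less than $4j$, and $R$ is a union of at most $5j$ independent sets. The edges from $z$ to $R$ are therefore covered by at most $5j$ stars. By (\ref{cover}), they cost at most $40j\Delta^2=40x/j$.
\end{proof}

The set $Z$ will come from the greedy argument that gives the classical $k^2$ lower bound, see \cite{DR}.

\begin{lem}\label{greedy}
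Let $\mathcal F$ be a family of $T\ge1$ tests, and let $b$ be a positive integer. There is a set $Y_0$ of at most $\sqrt T$ edges, with maximum degree at most $b$, that has the following property. If $Z$ is the set of vertices of degree $b$ in $Y_0$, then $|Z|\le2\sqrt T/b$, and each edge of $G-Z$ lies in fewer than $\sqrt T$ of the tests of $\mathcal F$ that avoid $Y_0$.
\end{lem}

\begin{proof}
Start with $Y_0=\varnothing$. As long as an edge of the current graph $G-Z$ lies in at least $\sqrt T$ tests that avoid $Y_0$, add it to $Y_0$. Each step lowers the number of tests avoiding $Y_0$ by at least $\sqrt T$, so there are at most $\sqrt T$ steps. Also $b|Z|\le2|Y_0|$.
\end{proof}

From now on let $\eps=1/1000$. We can now hide edges behind a matching.

\begin{lem}\label{hide}
Let $\mathcal F$ be a family of $T\ge1$ tests, and let $\ell$ be a positive integer. There is a set $L\subseteq E$ with
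\[
s(G)\le C(|L|+\ell^2T)
\]
that has the following property. For every $D\subseteq L$ with $|D|\le\ell$ there is a matching $M$, vertex-disjoint from $D$ and with $|M|\le(\ell+1)\sqrt T$, such that each test of $\mathcal F$ containing an edge of $D$ also contains an edge of $M$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{greedy} with $b=1$. Then $Y_0$ is a matching with vertex set $Z$. Let $\mathcal F'$ be the list of the sets $F\setminus Z$, where $F\in\mathcal F$ avoids $Y_0$. Put $\eta=\eps/\ell^2$, and let $L$ consist of the edges $e$ of $G-Z$ with
\[
\sum_{F\in\mathcal F':\ e\in E(F)}\lambda(F)<\eta.
\]
For each $F\in\mathcal F'$ that contains an edge, multiply the cover of Lemma~\ref{stars} by $\lambda(F)/\eta$. Together these stars have weight at most $8T/\eta$ and cover all edges of $G-Z$ outside $L$. So $s(G-Z)\le|L|+8T/\eta$. The bound on $s(G)$ follows from (\ref{easy}) and Lemma~\ref{apex}, both with $\Delta=1$.

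Let $D$ be given, and let $X$ be its vertex set. At most $\ell\sqrt T$ members $F$ of $\mathcal F'$ contain an edge of $D$. Each has $\lambda(F)<\eta$, and these values sum to at most $\ell\eta\le\eps$. Since $|X|\sqrt\eta\le2\sqrt\eps\le1/2$, Lemma~\ref{basic}(a) shows that the values $\lambda(F\setminus X)$ sum to at most $4\eps<1/81$. Apply Theorem~\ref{matching} to the sets $F\setminus X$. The resulting matching misses $X\cup Z$, and its union with $Y_0$ is the required $M$.
\end{proof}

We are ready to prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
By (\ref{easy}), it suffices to prove the upper bound in (iii) and the lower bounds in (ii) and (iii).

For the upper bound, let a weighting $y$ isolate certain edges $e$ from certain sets $Y$ of at most $h$ edges. There are at most $|E|^{h+1}\le n^{2h+2}/2$ such pairs $(e,Y)$. Draw $\lceil(2h+4)|y|\ln n\rceil$ tests independently from the distribution $y/|y|$. For a given pair, the probability that none of them isolates $e$ from $Y$ is at most $n^{-2h-4}$. So all pairs are served with probability at least $1-n^{-2}/2$.

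Take $E_0,E_1,E_2$ attaining $\Psi$. Test each edge of $E_0$ alone. Apply the sampling to $E_1$ with $h=2\Delta$ and to $E_2$ with $h=k$, omitting an empty class. This uses $O(\Psi\log n)$ tests. A star containing $e$ contains only edges that meet $e$, and a $(k,\Delta)$-set has at most $2\Delta$ of these. Hence, with probability at least $1-n^{-2}$, every $(k,\Delta)$-set is exactly the set of edges that lie in no test avoiding it. This proves the upper bound.

For the lower bounds, let $\mathcal F$ be a family of $T$ tests that distinguishes all $(k,\Delta)$-sets. Clearly $T\ge1$. We consider two cases.

\medskip
\noindent\textit{Case 1: $\Delta\le4$.} By (\ref{easy}), it is enough to show that $\min\{k^2,s(G)\}=O(T)$. This is clear if $2\sqrt T+1>k$. Otherwise apply Lemma~\ref{hide} with $\ell=1$. An edge $e\in L$ would give matchings $M$ and $M\cup\{e\}$, with at most $k$ edges, that no test distinguishes. So $L=\varnothing$ and $s(G)=O(T)$.

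\medskip
\noindent\textit{Case 2: $\Delta\ge5$.} Put $a=\lfloor k/5\rfloor$ and $b=\lfloor\Delta/5\rfloor$, so that $1\le b\le a$, $k\le9a$ and $\Delta\le9b$. Let $E_0$ consist of the edges that are the only edge of some test of $\mathcal F$. Let $E_2$ consist of the edges that are isolated from every $(a,b)$-set by at least $a$ tests of $\mathcal F$. Let $E_1=E\setminus(E_0\cup E_2)$.

We have $|E_0|\le T$. Giving each test of $\mathcal F$ the weight $1/a$ and applying Lemma~\ref{thin}, we get $k\rho(E_2)=O(T)$. For $E_1$, we claim that
\begin{equation}\label{claim}
\sum_{F\in\mathcal F\text{ isolates $e$ from $Y$}}\lambda(F)\ge\eps b\qquad\text{whenever }e\in E_1,\ e\notin Y,\ |Y|\le b.
\end{equation}

Suppose that this fails for $e$ and $Y$. As $e\notin E_2$, there is an $(a,b)$-set $Y_1$, not containing $e$, from which fewer than $a$ tests isolate $e$. Let $\mathcal B$ be the set of tests of $\mathcal F$ that isolate $e$ from $Y\cup Y_1$. Then $|\mathcal B|<a$ and $\sum_{F\in\mathcal B}\lambda(F)<\eps b$.

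Fewer than $b$ members of $\mathcal B$ have $\lambda(F)\ge\eps$. Choose an edge other than $e$ in each of them, which is possible because $e\notin E_0$. Divide the other members into groups, closing a group as soon as its sum of $\lambda$ reaches $\eps$. This gives at most $b$ groups, each with sum at most $2\eps$. Delete both ends of $e$ from these tests. By Lemma~\ref{basic}(a), each sum is now at most $8\eps<1/81$. Theorem~\ref{matching} therefore gives a matching for each group.

Let $Y_2$ consist of these matchings and the edges chosen before. It has at most $|\mathcal B|<a$ edges and maximum degree at most $2b$. It does not contain $e$, and no member of $\mathcal B$ avoids it. Put $U=Y\cup Y_1\cup Y_2$. Then $U\cup\{e\}$ has at most $2a+b\le k$ edges and maximum degree at most $4b+1\le\Delta$. But every test containing $e$ contains an edge of $U$, so no test distinguishes $U$ from $U\cup\{e\}$. This contradiction proves (\ref{claim}).

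For each $F\in\mathcal F$ that contains an edge, multiply the cover of Lemma~\ref{stars} by $\lambda(F)/(\eps b)$. The stars obtained have total weight at most $8T/(\eps b)$. A star inside $F$ avoids every set that $F$ avoids. So by (\ref{claim}), this weighting isolates each edge of $E_1$ from every $(b,b)$-set. Since $2\Delta\le18b$, Lemma~\ref{thin} gives $\Delta\sigma(E_1)=O(T)$. Hence $\Psi(G;k,\Delta)=O(T)$, which proves (iii).

It remains to prove (ii). If $T\ge a^2$, then $k^2\le81T$. Otherwise take $Y_0$ and $Z$ from Lemma~\ref{greedy}. Now $Y_0$ is an $(a,b)$-set, and an edge of $G-Z$ outside $Y_0$ is isolated from $Y_0$ by fewer than $\sqrt T<a$ tests. So every edge of $G-Z$ lies in $Y_0\cup E_0\cup E_1$. Deleting $Z$ from the stars that attain $\sigma(E_1)$, we get $s_\Delta(G-Z)=O(T)$. As $\Delta|Z|\le18\sqrt T$, Lemma~\ref{apex} gives $s_\Delta(G)=O(T)$.
\end{proof}

In the model of \cite{Kameli}, the isomorphism type of the defective subgraph is known in advance. We show next that this does not help in the two cases studied in \cite{ABKRS,GK}. We use a theorem of Ore.

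\begin{alphlem}[\cite{Ore}]\label{ore}
In a graph with $N\ge3$ vertices and minimum degree at least $(N+1)/2$, every two vertices are the ends of a Hamiltonian path.
\end{alphlem}

\begin{thm}\label{fixed}
\begin{enumerate}
\item[(a)] Let $H$ be a matching with $k$ edges. If $G$ has a matching with $2k$ edges, then
\[
c\min\{k^2,s(G)\}\le t(G,H)\le C\min\{k^2,s(G)\}\log n.
\]
\item[(b)] Let $0<\delta<1/2$, let $n$ be large in terms of $\delta$, and let $G$ have minimum degree at least $(\frac12+\delta)n$. Let $H$ be a Hamiltonian cycle or, if $n$ is even, a perfect matching. Then, for some $c_\delta>0$ depending only on $\delta$,
\[
c_\delta\,s(G)/\log^2n\le t(G,H)\le C\,s(G)\log n.
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{main}(i). For the lower bounds, take $T$ tests that distinguish the copies of $H$.

(a) There are at least two copies, so $T\ge1$. We may assume that $3\sqrt T+3\le k$, as otherwise $k^2\le36T$. Apply Lemma~\ref{hide} with $\ell=2$, and suppose that $L$ has two edges $e,e'$. The matching $M$ for $D=\{e,e'\}$ has at most $k-3$ edges. So at least $2k-2|M|-4\ge k-1-|M|$ edges of the given matching are vertex-disjoint from $M\cup D$. Use them to extend $M$ to a matching $M'$ with $k-1$ edges. No test distinguishes $M'\cup\{e\}$ from $M'\cup\{e'\}$, a contradiction. Hence $|L|\le1$ and $s(G)=O(T)$.

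(b) Every two vertices have at least $2\delta n$ common neighbours, and Lemma~\ref{ore} applies after any $\delta n$ or fewer vertices are deleted. In particular, every path on $\lfloor\delta n\rfloor$ vertices extends to a Hamiltonian cycle. There are at least $(n/2)^{\lfloor\delta n\rfloor}$ such directed paths, and a cycle contains $2n$ of them. So $G$ has at least $2^n$ Hamiltonian cycles. For even $n$ each is a union of two perfect matchings, so there are at least $2^{n/2}$ perfect matchings. In both cases $T\ge n/2$.

Put $\ell=\lceil2\log_2n\rceil+2$. As $s(G)\le n^2$, we may assume that $(\ell+1)\sqrt T\le\delta n/4$. Take $L$ from Lemma~\ref{hide}. It suffices to show that $|L|<4n$, since then $s(G)=O(\ell^2T)$.

If $|L|\ge4n$, then $L$ has a bipartite subgraph of minimum degree at least $3$. So it contains an even cycle $D$ of length $2r\le\ell$. Let its vertices be $x_i$, $i\in\mathbb Z_{2r}$, and let its two perfect matchings be $P_1\ni x_0x_1$ and $P_2$. Let $M$ be the matching given for $D$ by Lemma~\ref{hide}. We find $U\supseteq M$ such that $U\cup P_1$ and $U\cup P_2$ are distinct copies of $H$. No test distinguishes these copies, which is a contradiction.

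If $H$ is a perfect matching, add to $M$ a perfect matching of the vertices not met by $M\cup D$. It exists by Lemma~\ref{ore}.

If $H$ is a cycle, join $x_i$ to $x_{-i}$ for each $0<i<r$ through a common neighbour. Then grow a path from $x_0$ through all edges of $M$, reaching each edge through a common neighbour. Choose all these common neighbours distinct and outside $M\cup D$. At most $2\ell+3|M|\le\delta n$ vertices are involved, so this is possible. By Lemma~\ref{ore}, the last path can be continued through all unused vertices to $x_r$. Let $U$ be the union of these paths. Then $U\cup P_1$ is a Hamiltonian cycle, which visits the vertices of $D$ in the order $x_0,x_1,x_{-1},x_{-2},x_2,x_3,\dots,x_r$. The same holds for $U\cup P_2$ with all indices negated.
\end{proof}

Finally, we evaluate the bounds for two classes of graphs. For the second class we need the following bound on Ramsey numbers.

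\begin{alphlem}[\cite{MV}]\label{ramsey}
There are $K_4$-free graphs on $n$ vertices with independence number $O(n^{1/3}\log^{4/3}n)$.
\end{alphlem}

\begin{thm}\label{examples}
\begin{enumerate}
\item[(a)] Let $G$ be the random graph $G(n,q)$, where $d=nq\ge\ln^2n$. With high probability, for all $k$ and all $\Delta\le\min\{k,d\}$, the number $t(G;k,\Delta)$ is within a factor $O(\log^2n)$ of
\[
\min\{nd,\ \ n\Delta^2+d^2\Delta,\ \ k^2+k\Delta^2\}.
\]
\item[(b)] For fixed $\Delta$, the maximum of $t(G;\Delta n,\Delta)$ over all $K_4$-free graphs on $n$ vertices is $n^{4/3}$ up to a polylogarithmic factor.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Chernoff's inequality and the union bound, $G$ has the following properties with high probability. All degrees lie between $d/2$ and $2d$. Every two vertices have $O(dq+\log n)$ common neighbours. Every set of $x\ge C\ln n/q$ vertices spans at least $qx^2/8$ edges. By the last property, a set inducing maximum degree at most $K$ has $O((K+\log n)/q)$ vertices.

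Let $R$ be the largest number of common neighbours of two vertices, plus $2\Delta$. For a vertex $u$, choose each neighbour with probability $1/(2R)$, and discard those adjacent to another chosen one. The resulting random star isolates a given edge at $u$ from $2\Delta$ given edges with probability at least $1/(4R)$. Hence $s_\Delta(G)\le4nR\Delta=O((n\Delta^2+d^2\Delta)\log n)$. Together with $t\le|E|\le nd$ and Theorem~\ref{main}(ii), this gives the upper bound.

For the lower bound, let $|E'|\ge|E|/3$, and let $y$ attain $\sigma(E')$ or $\rho(E')$. Then $|y|\le n^2$, and $y$ isolates each $e\in E'$ from every set of at most $\Delta$ edges. Put $K=1+12d\ln n/\Delta$. Call $e$ \textit{light} in a test if the test contains $e$ and both ends of $e$ have degree at most $K$ in the test. Form $Y$ by $\Delta$ independent uniform choices among the at most $4d$ edges adjacent to $e$. A test that contains $e$, but in which $e$ is not light, avoids $Y$ with probability at most $\exp(-\Delta(K-1)/(4d))=n^{-3}$. So the tests in which $e$ is light have weight at least $1/2$.

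A test has $O(K/q)$ vertices of degree at most $K$, and hence $O(K^2/q)$ light edges. A star has at most $\min\{K,O(\log n/q)\}$ light edges. Double counting gives
\[
\rho(E')\ge c\Delta^2/\log^2n,\qquad \sigma(E')\ge c(n\Delta+d^2)/\log n.
\]
Put $B=\min\{nd,\,n\Delta^2+d^2\Delta\}$. In the definitions of $s_\Delta$ and $\Psi$, some class has at least $|E|/3$ edges. Therefore $s_\Delta(G)\ge cB/\log n$ and $\Psi\ge c\min\{B,k\Delta^2\}/\log^2n$. Parts (ii) and (iii) of Theorem~\ref{main} complete the proof.

(b) By Theorem~\ref{main}(i), it suffices to estimate $s(G)$. If $G$ has independence number $\alpha$, then a star has at most $\alpha$ edges, and $|E|\ge n(n/\alpha-1)/2$ by Tur\'an's theorem. So the graphs of Lemma~\ref{ramsey} have $s(G)\ge cn^{4/3}/\log^{8/3}n$.

Conversely, let $G$ be $K_4$-free and let $\varnothing\ne E'\subseteq E$. Now let $\alpha$ be the largest number of edges of $E'$ in one star, and put $d=\lceil|E'|/n\rceil$. We show that $d^3\le4n\alpha^3$. Then some star contains a fraction $cn^{-4/3}$ of any given set of edges, and a greedy cover gives $s(G)=O(n^{4/3}\log n)$.

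The graph $E'$ has a subgraph of minimum degree at least $d$, on a set $W$ of $N$ vertices, say. For $z\in W$, fix a set $N_z\subseteq W$ of exactly $d$ neighbours of $z$ in $E'$. The graph $G[N_z]$ is triangle-free and has independence number at most $\alpha$. So its maximum degree is at most $\alpha$, it has at most $d\alpha/2$ edges, and $d\le\alpha(\alpha+1)\le2\alpha^2$. If $d^2\le2N\alpha$, then $d^3\le4N\alpha^3$ and we are done.

Assume that $d^2>2N\alpha$. For an edge $uv$ of $G$, the vertices $z$ with $u,v\in N_z$ are independent and joined to $u$ by edges of $E'$, so there are at most $\alpha$ of them. By the Cauchy--Schwarz inequality, the average of $|N_z\cap N_{z'}|$ over $(z,z')\in W^2$ is at least $d^2/N>2\alpha$. Tur\'an's theorem and convexity now give
\[
\frac{d^4}{4\alpha}\le\sum_{(z,z')\in W^2}|E(N_z\cap N_{z'})|\le N\cdot\frac{d\alpha}2\cdot\alpha.
\]
Hence $d^3\le2N\alpha^3$.
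\end{proof}

\section{Concluding remarks}

Both bounds in Theorem~\ref{main}(i) are attained up to a constant, so the factor $\log n$ between them cannot be removed. Take $\Delta=1$ and $k=n$. For $K_n$ we have $t\le\binom n2=s(K_n)$. For $K_{n/2,n/2}$ we have $s=n/2$, while $t\ge\log_2((n/2)!)$.

One should not expect a formula that is easy to compute. Feige and Kilian \cite{FK} proved that, for every $\gamma>0$, no polynomial algorithm distinguishes $N$-vertex graphs with chromatic number at most $N^\gamma$ from those with independence number at most $N^\gamma$, unless $\mathrm{NP}=\mathrm{ZPP}$. The join of two copies of such a graph has $s\le4N^{1+\gamma}$ in the first case and $s\ge N^{2-\gamma}$ in the second. By Theorem~\ref{main}(i), under the same assumption $t(G;n,1)$ cannot be approximated in polynomial time within $n^{1-\gamma}$ for any fixed $\gamma>0$.

Two questions remain open. First, our upper bounds apply to every prescribed graph $H$, but $t(G,H)$ can be much smaller than $t(G;k,\Delta)$, for instance when $G$ has few copies of $H$. We have matching lower bounds for $t(G,H)$ only in the cases of Theorem~\ref{fixed}. Second, for $\Delta>\sqrt k$ the answer involves the linear program $\rho$, and it would be interesting to describe the graphs for which $\rho(E)$ is much smaller than $\Delta^2$.

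\end{document}
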